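# Square-Root Covers for Structured Sparse PCA and Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a time-limited algorithm needs for principal component analysis (PCA) and phase retrieval when the support of the signal belongs to a known family. We show that one combinatorial quantity governs the low-degree threshold of every such family. Take a dictionary of at most $e^L$ coordinate sets and charge $\sqrt{|B|+L}$ for a set $B$. Let $\Gamma(L)$ be the squared cost of fractionally covering the worst support with the best dictionary. Given this dictionary, $O(\Gamma(L))$ samples and time $e^L\mathrm{poly}(d)$ suffice in dimension $d$. Conversely, if the sample size and $L$ are below a small constant times $\Gamma(L)$, polynomials of degree $L/\mathrm{polylog}(d)$ cannot detect the signal.

For rooted subtrees with $k$ nodes in a complete binary tree, we obtain a polynomial-time algorithm with $O(k+k^2/\log d)$ samples, where earlier guarantees needed order $k^2$ or more. A low-degree lower bound matches the resulting time–sample tradeoff up to constants when $d\ge k^{2+\varepsilon}$. For an arbitrary tree, a pruning procedure gives a nearly optimal polynomial-time algorithm.

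## I. Introduction

Prior knowledge about the support of a signal reduces the number of samples needed to estimate it. For exhaustive search, the saving can be bounded by counting supports. For efficient algorithms in PCA and phase retrieval, it is known only in a few cases.

### A. Standard Sparsity and Its Barrier

A $k$-sparse principal component in $\mathbb R^d$ can be estimated from $O(k\log d)$ samples. Known polynomial-time methods need about $\min\{d,k^2\}$ samples, up to logarithms [1], [2], and reductions from planted clique indicate that such a gap is unavoidable [3]. Searching over small coordinate sets interpolates between these bounds: order $k^2\log^2 d/D$ samples suffice in time $e^{O(D)}$ [4], [5]. Sparse phase retrieval has a similar gap [6], [7].

### B. Structured Sparsity and Algorithms

A structured model allows only some supports. In tree sparsity, the support lies in a rooted subtree with $k$ nodes [8]. In forest sparsity, several channels share one such subtree [9].

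Wang, Lou and Pananjady [10] asked whether the algorithms and barriers of sparse PCA extend to structured models. They gave statistical bounds and a locally convergent method for general unions of subspaces. Their end-to-end algorithms and evidence of hardness concern path and tree sparsity. For trees, $O(k)$ samples suffice statistically, but their initialization needs order $k^2$ or more. The same bottleneck occurs in tree-sparse phase retrieval [11], [12].

Two questions remain. What is the precise computational threshold for trees? What property of a general model determines its threshold?

### C. Square-Root Covers

We answer both questions in the low-degree framework. The relevant property is how cheaply supports can be covered by sets from a short list, when a set costs roughly the square root of its size. A cheap cover gives an algorithm, which runs ordinary PCA on the listed sets and joins the results. Our main theorem is the converse: if there is no cheap cover, there is a prior that is hard for low-degree polynomials. No symmetry or product structure is assumed.

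### D. Paper Organization

Section II gives the models and standard tools. Section III states the general results, and Section IV describes the algorithm. Section V treats trees and forests, and Section VI concludes. Proofs are in the appendices.

## II. Background and Related Work

Throughout, $d\ge3$ and $\ell=\lfloor\log_2d\rfloor+2$. The letters $c,C$ denote positive absolute constants that may change between statements.

**Definition 1 (Model).** A model $\mathcal M$ is a nonempty family of nonempty subsets of $[d]$. Let $\mathcal V$ be the set of unit vectors supported inside a member of $\mathcal M$. Let $\mathcal W$ be the set of probability vectors supported inside a member of $\mathcal M$.

The *energy profile* of $v\in\mathcal V$ is $w=(v_i^2)_i\in\mathcal W$. We write $w(B)=\sum_{i\in B}w_i$. We observe $n\ge3$ independent samples in one of two problems.

- **PCA.** Here $x_i\sim N(0,I+\lambda vv^\top)$, with known $\lambda\in(0,1]$. The effective sample size is $m=n\lambda^2$. Under the null hypothesis, $x_i\sim N(0,I)$.
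- **Phase retrieval.** We see $x_i\sim N(0,I)$ and $y_i=|\langle x_i,v\rangle|$, and $m=n$. Under the null, $x_i$ and $y_i$ have the same marginals but are independent.

The error of a unit vector $\hat v$ is $\mathrm{err}(\hat v)=1-\langle\hat v,v\rangle^2$.

Form three disjoint batches of $n'=\lfloor n/3\rfloor$ samples. For the two problems respectively, compute from each batch

$$
Y=\frac1{n'\lambda}\sum_i(x_ix_i^\top-I),\qquad Y=\frac1{n'\gamma_0}\sum_i\mathbf 1\{y_i>1\}(x_ix_i^\top-I),
$$

where $\gamma_0=\mathbb E[(g^2-1)\mathbf 1\{|g|>1\}]$ and $g\sim N(0,1)$. This gives independent matrices $Y_1,Y_2,Y_3$ with mean $vv^\top$.

**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. If $\Pi$ projects onto a fixed subspace of dimension $q$, and $z\ge1$ satisfies $q+z\le m$, then with probability at least $1-e^{-2z}$,*

$$
\|\Pi(Y-vv^\top)\Pi\|\le K\sqrt{(q+z)/m}.
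$$

We measure hardness by low-degree polynomials [14], [15].

**Definition 2 (Advantage).** For a prior $\pi$ on $\mathcal V$, let

$$
\mathrm{Adv}_D(\pi)=\sup_f\frac{\mathbb E_\pi f}{\sqrt{\mathbb E_{\rm null}f^2}}.
$$

The supremum is over polynomials of degree at most $D$ in the $x_i$. In phase retrieval, the coefficients may be arbitrary square-integrable functions of the $y_i$.

The advantage is at least one, and a value near one means that these polynomials fail to separate the hypotheses. An accurate estimator computed from two batches gives a test through $\hat v^\top Y_3\hat v$, so hardness of testing also bears on estimation. The following formula is known [16], [17].

**Lemma 2.** *Let $v,v'$ be independent draws from $\pi$. In both problems,*

$$
\mathrm{Adv}_{2t}^2(\pi)=\sum_{j=0}^ta_j\,\mathbb E\langle v,v'\rangle^{2j},\qquad \frac{(m/2)^j}{j!}\le a_j\le\frac{(m+j)^j}{j!}.
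$$

Low-degree bounds are evidence of hardness. They do not exclude all algorithms, particularly for priors without symmetry [18].

Low-degree analyses usually start from a specified prior. For example, [19] treats a uniformly placed copy of an arbitrary subgraph, and [20] studies computational gaps for particular families in Gaussian graph testing. In our setting, the hard prior has to be constructed from the support family.

## III. Square-Root Covers

Suppose we examine $e^L$ coordinate sets. On a set $B$, the signal has size $w(B)$ and the noise has size about $\sqrt{(|B|+L)/m}$. This determines the cost that we assign to $B$.

**Definition 3 (Cover complexity).** Let $L\ge1$ and $c_L(B)=\sqrt{|B|+L}$. A *dictionary* $\mathcal B$ is a family of at most $e^L$ subsets of $[d]$. Define

$$
\kappa(\mathcal B)=\max_{S\in\mathcal M}\ \min\Big\{\sum_{B\in\mathcal B}\alpha_Bc_L(B):\ \alpha\ge0,\ \sum_{B\ni i}\alpha_B\ge1\ \text{for all }i\in S\Big\},
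$$

with value $\infty$ if some $S$ cannot be covered. The cover complexity of $\mathcal M$ is

$$
\Gamma(L)=\min_{\mathcal B}\kappa(\mathcal B)^2 .
$$

If all supports have size at most $k$ and $|\mathcal M|\le e^L$, the choice $\mathcal B=\mathcal M$ gives the counting bound $\Gamma(L)\le k+L$. Smaller values of $L$ correspond to faster algorithms.

**Theorem 1.** *For every model, dictionary and $v\in\mathcal V$, Algorithm 1 satisfies*

$$
\mathrm{err}(\hat v)\le C\,\kappa(\mathcal B)/\sqrt m
$$

*with probability at least $1-2e^{-L}$. Given $\mathcal B,Y_1,Y_2$, it runs in time $e^L\mathrm{poly}(d)$.*

Thus $m=O(\Gamma(L))$ suffices for any fixed accuracy. Our main result shows that the same quantity controls low-degree polynomials from both sides.

**Theorem 2.** *For every model and every $L\ge1$, the following hold in both problems.*

*(a) If $m\ge81\,\Gamma(L)$, every prior on $\mathcal V$ has $\mathrm{Adv}^2_{2\lceil L\rceil}\ge e^L$.*

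*(b) If $m+L\le\Gamma(L)/2560$, some prior on $\mathcal V$ has*

$$
\mathrm{Adv}_D^2\le1+2560\,\frac{m+L}{\Gamma(L)}\qquad\text{for every integer }D\le\frac{L}{4\ell^5}.
$$

The sample sizes in Theorems 1 and 2(b) differ by an absolute constant. The degree and the logarithm of the running time differ by a power of $\log d$. The condition on $L$ in (b) confines the result to running times below exponential in $\Gamma(L)$.

The proof of (b) minimizes a moment of the overlap between two energy profiles. If the minimum is small, the minimizer gives a hard prior. If it is large, slices of the minimizing moment tensor give a cheap dictionary. This alternative resembles Talagrand's duality between fractional covers and spread measures [21]. Extracting a vector from a nonnegative tensor by conditioning on coordinates is related to the rounding method of Barak, Kelner and Steurer [22].

Table I compares the consequences for a complete binary tree, proved in Section V, with earlier bounds.

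**Table I.** Order of the effective sample size when $d\ge k^{2+\varepsilon}$ and $\log d\le D\ll k$.

| Method or limit | Polynomial time, or degree $\Theta(\log d)$ | Time $e^{O(D)}$, or degree $D$ |
|---|---|---|
| Standard sparsity [1], [4], [5] | $k^2\log d$ | $k^2\log^2d/D$ |
| Earlier tree methods [10]–[12] | $k^2$ or more | – |
| Theorem 3(a), algorithm | $k^2/\log d$ | $k^2/D$ |
| Theorem 3(b), lower bound | $k^2/\log d$ | $k^2/D$ |

## IV. Algorithm

The algorithm repeatedly selects the set with the largest observed signal-to-noise ratio. It estimates the direction of $v$ there and removes those coordinates. A second batch determines the signs and sizes of the pieces. We write $Y[B]$ for a principal submatrix and treat eigenvector computation as a polynomial-time operation.

**Algorithm 1 (Cover PCA).**

1. Discard sets with $|B|+L>m$. For the others, put $\eta_B=Kc_L(B)/\sqrt m$. Set $R=[d]$.
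2. Give each $B$ that meets $R$ the score $\lambda_{\max}(Y_1[B\cap R])/\eta_B$. If no score is at least 2, go to step 4.
3. Choose a set $B$ of largest score. Store a top unit eigenvector of $Y_1[B\cap R]$, padded with zeros. Replace $R$ by $R\setminus B$ and return to step 2.
4. Output a unit vector maximizing $u^\top Y_2u$ in the span of the stored vectors. If none was stored, output any unit vector.

There are at most $d$ rounds, which gives the running time in Theorem 1.

The dictionary depends only on the model and on $L$. For a general model it is supplied in advance, and we do not claim that a best dictionary can be found efficiently. All dictionaries in the next section are explicit.

## V. Applications

### A. Complete Trees and Forests

Take a complete binary tree with $N$ nodes and $T$ channels, so that $d=TN$. The forest model [9] consists of the sets $\Omega\times[T]$, where $\Omega$ is a rooted subtree with at most $k$ nodes. Tree sparsity is the case $T=1$.

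Our dictionary consists of small connected pieces of the tree. Their number is controlled by Catalan numbers [8], and it does not grow with $T$ because the channels share their support [9]. Pieces with about $\log d$ nodes can therefore be enumerated in polynomial time.

**Theorem 3.** *The following hold in the forest model, for both problems.*

*(a) Let $D\ge\ln d$ be an integer and $m\ge CT(k+k^2/D)$. An explicit algorithm runs in time $e^{O(D)}\mathrm{poly}(n,d)$ and achieves*

$$
\mathrm{err}(\hat v)\le CTk/m
$$

*with probability at least $1-3e^{-2\min\{D,k\}}$.*

*(b) Let $0<\varepsilon\le1$, $k\ge k_0(\varepsilon)$ and $N\ge k^{2+\varepsilon}$. For every integer $D\ge1$, some prior has*

$$
\mathrm{Adv}_D^2\le1+\frac{C(m+D)D}{\varepsilon Tk^2}
$$

*whenever the right side is at most 2.*

For $\ln d\le D\ll k$, the two parts meet at $m\asymp Tk^2/D$, with no logarithmic loss. The error in (a) has the order of the parametric rate for a known support.

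### B. Arbitrary Trees

Now take any rooted tree with $d$ nodes, with no bound on its degrees. The model consists of rooted subtrees with at most $k$ nodes. First delete all nodes of depth at least $k$, where the root has depth zero. No allowed subtree contains them.

The *rank* of a node is $\lfloor\log_2s\rfloor$, where $s$ is its current number of descendants, including itself. A node has at most one child of its own rank. Hence the nodes of each rank form disjoint maximal downward paths, which we call *chains*.

For each integer $j\ge0$, start from this tree and repeat the following step, breaking ties in a fixed way:

> If a chain of rank $i$ has at least $k\,2^{i/2-j}$ nodes, remove its lowest node together with all current descendants of that node. Record them as one piece and update the ranks.

Let $\mathcal C_j$ be the set that remains when no such chain exists, and put

$$
Q=\min_{j\ge0}\max\{4^j,|\mathcal C_j|\}.
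$$

Only $j\le\ell$ matters, so $Q$ is computable in polynomial time.

**Theorem 4.** *The following hold for every rooted tree, in both problems.*

*(a) A polynomial-time algorithm achieves $\mathrm{err}(\hat v)\le C\sqrt{\ell^3Q/m}$ with probability at least $1-2/d$.*

*(b) For every integer $D\ge1$, some prior on vectors supported in rooted subtrees with at most $2k$ nodes has*

$$
\mathrm{Adv}_D^2\le1+C(m+D)D\ell^3/Q
$$

*whenever the right side is at most 2.*

So $Q$ is the threshold for polylogarithmic degree, up to logarithms and a factor two in the subtree size.

For example, join $p\le k^2$ paths of length $k$ at a root. For $2^j\le k/2$, pruning leaves order $\min\{k,k^2/4^j\}$ nodes of each path. For $2^j\ge k$, it leaves nothing. Hence $Q\asymp k\sqrt p$. Every exponent between $k$ and $k^2$ therefore occurs, and the quadratic barrier depends on the shape of the tree.

## VI. Conclusion

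Square-root covers describe the low-degree sample complexity of PCA and phase retrieval for every family of supports. PCA on the sets of a fixed dictionary attains this complexity, up to a polylogarithmic factor in the exponent of the running time. For sufficiently deep complete trees and forests the tradeoff is sharp up to constants, and for arbitrary trees the threshold can be computed up to logarithms and a factor two in the subtree size. Efficient construction of dictionaries for other models remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $\lambda=1$ in phase retrieval. For a fixed unit vector $u$, the quantity $u^\top(Y-vv^\top)u$ is an average of $n'$ independent centered variables with subexponential norm at most $C/\lambda$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of the subspace, which has at most $9^q$ points [13]. With probability at least $1-e^{-2z}$, the operator norm is at most

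$$
\frac C\lambda\left(\sqrt{\frac{q+z}{n}}+\frac{q+z}{n}\right).
$$

Since $q+z\le m\le n$, the first term dominates. ∎

*Lemma 2.* Let $h_q$ and $H_\alpha$ be the orthonormal Hermite polynomials in one and $d$ variables. Given $v$, a sample is $x=\xi v+g$, where $g$ is an independent standard Gaussian vector in $v^\perp$. Comparing coefficients in

$$
\mathbb E\big[e^{\langle s,x\rangle-\|s\|^2/2}\mid\xi\big]=e^{\xi\langle s,v\rangle-\langle s,v\rangle^2/2}
$$

gives $\mathbb E[H_\alpha(x)\mid\xi]=\sqrt{q!/\alpha!}\,v^\alpha h_q(\xi)$, where $q=|\alpha|$.

Treat $y$ as constant in PCA. In both problems, the $y_i$ have the same law under every $v$ and under the null. Expand $f$ in products of Hermite polynomials of the samples. By Cauchy–Schwarz, the squared advantage is the sum, over these products, of the squared $L^2$ norms of their conditional means given the $y_i$. The multinomial theorem then gives

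$$
\mathrm{Adv}^2_{2t}=\mathbb E\sum_{q_1+\dots+q_n\le2t}\ \prod_{i=1}^n\zeta_{q_i}\langle v,v'\rangle^{q_i},\qquad \zeta_q=\mathbb E\big[\mathbb E[h_q(\xi)\mid y]^2\big].
$$

Odd coefficients vanish. In phase retrieval $\zeta_{2j}=1$, and in PCA $\zeta_{2j}=\binom{2j}{j}(\lambda^2/4)^j$. Thus $a_j$ is the coefficient of $z^j$ in $(1-z)^{-n}$ or $(1-\lambda^2z)^{-n/2}$, respectively. Both satisfy the stated bounds. ∎

## Appendix B: Proof of Theorem 1

Write $\kappa=\kappa(\mathcal B)$, and note that $\kappa^2\ge L\ge1$. Put $\delta=K\kappa/\sqrt m$. We may assume $\delta\le1/30$, since otherwise the claim is trivial. We use two observations.

First, let $\alpha$ be an optimal cover of a member of $\mathcal M$ that contains the support of $v$. For every $R\subseteq[d]$, we have $w(R)\le\sum_B\alpha_Bw(B\cap R)$. Hence some $B\in\mathcal B$ satisfies

$$
w(B\cap R)\ge w(R)\,c_L(B)/\kappa. \tag{1}
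$$

If $w(R)>0$, this forces $c_L(B)\le\kappa\le\sqrt m$, so $B$ is not discarded.

Second, let $u$ be a top unit eigenvector of $zz^\top+E$, where $E$ is symmetric, $\|E\|\le\eta$ and $\beta=\|z\|^2>0$. Let $\theta$ be the angle between $u$ and $\bar z=z/\|z\|$. Optimality of $u$ gives

$$
\beta\sin^2\theta\le\langle E,uu^\top-\bar z\bar z^\top\rangle\le2\eta\sin\theta .
$$

Therefore

$$
\beta-\langle u,z\rangle^2\le\beta\min\{1,4\eta^2/\beta^2\}. \tag{2}
$$

By Lemma 1 and a union bound, with probability at least $1-e^{-L}$ every retained set satisfies $\|(Y_1-vv^\top)[B]\|\le\eta_B$. The same bound then holds on every subset of $B$. In particular, each score is within one of $w(B\cap R)/\eta_B$.

In round $j$, let $r_j=w(R)$, let $\beta_j$ be the removed energy, let $\eta_j$ be the noise bound of the chosen set, and let $u_j$ be the stored vector. The selection rule and (1) give

$$
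\beta_j/\eta_j\ge\max\{1,\ r_j/\delta-2\}\ge r_j/(3\delta).
$$

At termination, (1) gives $w(R)\le3\delta$.

Let $\Pi$ project onto the span of the $u_j$, which have disjoint supports. Since $\beta_j=r_j-r_{j+1}$, inequality (2) yields

$$
1-\|\Pi v\|^2\le3\delta+\sum_j\beta_j\min\Big\{1,\frac{36\delta^2}{r_j^2}\Big\}\le3\delta+\int_0^\infty\min\Big\{1,\frac{36\delta^2}{r^2}\Big\}dr=15\delta .
$$

In particular, $\|\Pi v\|^2\ge1/2$.

Each round removes energy at least $\eta_j\ge m^{-1/2}$, so the span has dimension at most $\sqrt m$. It is independent of $Y_2$, and $\sqrt m+L\le m$. By Lemma 1 and (2), with probability at least $1-e^{-2L}$,

$$
\|\Pi v\|^2-\langle\hat v,v\rangle^2\le8K^2(\sqrt m+L)/m\le C\delta .
$$

Adding the two errors proves the theorem. ∎

## Appendix C: Proof of Theorem 2

### Part (a)

Take an optimal dictionary, so that $\kappa^2=\Gamma(L)$, and put $t=\lceil L\rceil$. By (1) with $R=[d]$, some fixed $B$ satisfies $w(B)\ge c_L(B)/\kappa$ with prior probability at least $e^{-L}$.

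Let $g,g'$ be independent standard Gaussian vectors on the coordinates in $B$. Apply Cauchy–Schwarz to the tensors $\mathbb Ev^{\otimes2t}$ and $\mathbb Eg^{\otimes2t}$:

$$
\mathbb E\langle v,v'\rangle^{2t}\ge\frac{(\mathbb E\langle v,g\rangle^{2t})^2}{\mathbb E\langle g,g'\rangle^{2t}}=(2t-1)!!\,\frac{(\mathbb E\,w(B)^t)^2}{\mathbb E\|g\|^{2t}}.
$$

We have $\mathbb E\|g\|^{2t}=\prod_{i=0}^{t-1}(|B|+2i)\le(2c_L(B)^2)^t$ and $(2t-1)!!\ge t!$. Keeping only the last term in Lemma 2 gives

$$
\mathrm{Adv}^2_{2t}\ge e^{-2L}\big(m/(4\kappa^2)\big)^t\ge e^L,
$$

because $81>4e^3$. ∎

### Part (b)

For an integer $t\ge1$, let $M$ be the tensor of least Euclidean norm in the compact convex hull of $\{w^{\otimes t}:w\in\mathcal W\}$. Define $\Delta_t$ by

$$
\Delta_t^{-t}=\|M\|^2=\min_\nu\ \mathbb E_{w,w'\sim\nu}\langle w,w'\rangle^t ,
$$

where $\nu$ ranges over distributions on $\mathcal W$ and the two draws are independent. The $d^t$ entries of $M$ are nonnegative and sum to one, so $1\le\Delta_t\le d$.

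**Lemma 3.** *Some prior on $\mathcal V$ has $\mathrm{Adv}_{2t}^2\le1+4(m+t)/\Delta_t$ whenever the right side is at most 2.*

*Proof.* Draw $w$ from a minimizing distribution and set $v_i=\pm\sqrt{w_i}$ with independent uniform signs. For $j\le t$, the Khintchine and Jensen inequalities give

$$
\mathbb E\langle v,v'\rangle^{2j}\le(2j-1)!!\,\mathbb E\langle w,w'\rangle^j\le2^jj!\,\Delta_t^{-j}.
$$

By Lemma 2, the squared advantage is at most $\sum_{j\ge0}(2(m+t)/\Delta_t)^j$. The ratio of this series is at most $1/2$. ∎

It remains to show that a small $\Delta_t$ gives a cheap dictionary. Write $\Delta=\Delta_t$.

**Lemma 4.** *There is a list of at most $d^t$ nonnegative unit vectors such that every $w\in\mathcal W$ has $\langle a,w\rangle\ge\Delta^{-1/2}$ for some $a$ in the list.*

*Proof.* For a word $I$ of length at most $t$ over $[d]$, let $\mu_I$ be the Euclidean norm of the entries of $M$ whose index begins with $I$. If $|I|<t$ and $\mu_I>0$, put $a_I(i)=\mu_{Ii}/\mu_I$. These are nonnegative unit vectors, and there are at most $d^t$ of them.

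Fix $w\in\mathcal W$ and let $\theta=\max_I\langle a_I,w\rangle$. Every word with $|I|<t$ satisfies $\sum_i\mu_{Ii}w_i\le\theta\mu_I$. For $|I|=t$, we have $\mu_I=M_I$. Summing out the indices from last to first gives

$$
\langle M,w^{\otimes t}\rangle\le\theta^t\|M\|.
$$

Since $M$ has least norm in a convex set that contains $w^{\otimes t}$, the left side is at least $\|M\|^2$. Thus $\theta\ge\|M\|^{1/t}=\Delta^{-1/2}$. ∎

**Lemma 5.** *There is a list of at most $d^{t+1}$ nonempty sets such that every $w\in\mathcal W$ satisfies, for some $B$ in the list,*

$$
w(B)\ge\max\left\{\frac{|B|}{6\Delta},\ \frac12\sqrt{\frac{|B|}{\Delta\ell}}\right\}.
$$

*Proof.* List all nonempty level sets $B_s=\{i:a(i)>s\}$ of the vectors in Lemma 4. Given $w$, choose $a$ from that lemma and put $s_0=1/(2\sqrt\Delta)$. Then

$$
\int_{s_0}^1w(B_s)\,ds\ge\langle a,w\rangle-s_0\ge\frac1{2\sqrt\Delta},
$$

while

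$$
\int_{s_0}^1\Big(s|B_s|+\frac1{s\ell}\Big)ds\le\frac{\|a\|^2}2+\frac{\ln(2\sqrt d)}{\ell}\le\frac32 .
$$

Hence some $s\in[s_0,1]$ satisfies

$$
w(B_s)\ge\frac1{3\sqrt\Delta}\Big(s|B_s|+\frac1{s\ell}\Big).
$$

This set is nonempty. The first claimed bound follows from $s\ge s_0$, and the second from the arithmetic–geometric mean inequality. ∎

The second bound loses a logarithm, and neither bound accounts for the term $L$ in the cost. Taking unions corrects both.

**Lemma 6.** *If $L\ge4\ell^5$ and $t=\lfloor L/(4\ell^5)\rfloor$, then $\Gamma(L)\le320\Delta_t+4L$.*

*Proof.* Put $r=\ell^3$, so that $4rt\ell^2\le L\le8rt\ell^2$. Call a set an *atom* if it is listed in Lemma 5 or has at most $t$ elements. The number of atoms is at most

$$
d^{t+1}+(d+1)^t\le(d+1)^{t+1}\le e^{2t\ell}.
$$

Let $\mathcal B$ consist of all unions of $(r+2)\ell$ atoms, with repetitions allowed. Then $\ln|\mathcal B|\le4rt\ell^2\le L$.

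We claim that every $w\in\mathcal W$ has a set $U\in\mathcal B$ with

$$
c_L(U)^2/w(U)^2\le320\Delta+4L. \tag{3}
$$

Put $b_i=2^it$. A set has class 0 if its size is below $2t$, and class $i\ge1$ if its size lies in $[b_i,2b_i)$. There are at most $\ell$ classes.

Start with $R=[d]$. The normalized restriction of $w$ to $R$ belongs to $\mathcal W$. Apply Lemma 5 to it, select the resulting set $B$, and remove $B$ from $R$. Let $\sigma_i$ be the sum of the sizes of the selected sets of class $i$. Repeat until $w(R)\le1/2$ or some $\sigma_i\ge rb_i$.

Each step removes energy

$$
w(B\cap R)\ge\max\left\{\frac{|B|}{12\Delta},\ \frac14\sqrt{\frac{|B|}{\Delta\ell}}\right\}, \tag{4}
$$

so the procedure ends. At that time, $\sigma_i<(r+2)b_i$ for every $i$. A class $i\ge1$ therefore has at most $r+2$ selected sets. The union of the selected sets of class 0 has at most $(r+2)t$ elements, so it is also a union of $r+2$ atoms. It follows that $\mathcal B$ contains the union of each class and the union of all selected sets.

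*Case 1: $w(R)\le1/2$.* Let $U$ be the union of all selected sets. Then $w(U)\ge1/2$, and summing the first bound in (4) gives $|U|\le12\Delta$. The ratio in (3) is at most $48\Delta+4L$.

*Case 2: $\sigma_i\ge rb_i$.* Let $U$ be the union of the selected sets of class $i$. Each has size below $2b_i$, so the second bound in (4) gives

$$
w(U)\ge\frac{\sigma_i}{\sqrt{32b_i\Delta\ell}}\ge r\sqrt{\frac{b_i}{32\Delta\ell}}.
$$

Also $c_L(U)^2\le2rb_i+8rt\ell^2\le10rb_i\ell^2$. The ratio in (3) is at most $320\Delta\ell^3/r=320\Delta$. This proves the claim.

Finally, fix $S\in\mathcal M$. Its covering program is feasible because $\mathcal B$ contains the singletons. By linear programming duality, its value is the maximum of $\|z\|_1$ over nonnegative $z$ supported in $S$ with $z(B)\le c_L(B)$ for all $B\in\mathcal B$. Applying (3) to $w=z/\|z\|_1$ gives $\|z\|_1^2\le320\Delta+4L$. ∎

We can now prove part (b). If $L<4\ell^5$, only degree zero is involved and there is nothing to prove. Otherwise take $t$ from Lemma 6. The hypothesis gives $4L\le\Gamma(L)/2$, so $\Delta_t\ge\Gamma(L)/640$. Since $D\le t\le L$, Lemma 3 gives the result. ∎

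## Appendix D: Proof of Theorem 3

### Part (a)

A connected set of $i$ nodes with a specified top node can be chosen in at most $\frac1{i+1}\binom{2i}{i}\le4^i/2$ ways. Hence there are at most $4^b$ such sets with at most $b$ nodes.

If $k<D$, take $\mathcal B=\mathcal M$ and $L=2k$. Then $\kappa^2\le3Tk$.

If $k\ge D$, take all sets $P\times[T]$ with $P$ connected and $|P|\le2D$. There are at most $N16^D\le e^{4D}$ of them, so we may use $L=4D$.

To cover a rooted subtree, repeatedly take a deepest node that has at least $D$ remaining descendants, including itself, and cut off those descendants. Each such piece has between $D$ and $2D-1$ nodes. Together with the remainder, there are at most $k/D+1$ connected pieces. Thus

$$
\kappa^2\le(k/D+1)^2(2DT+4D)\le24Tk^2/D .
$$

In either case, Theorem 1 gives a unit vector $u$ such that $\rho=\langle u,v\rangle$ satisfies $\rho^2\ge1/2$, with probability at least $1-2e^{-2\min\{D,k\}}$.

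We finish with one projected power step, as in [10]. Write $Y_3u=\rho v+\xi$. Let $z$ be a closest vector to $Y_3u$ that is supported in some $\hat S\in\mathcal M$. Finding it amounts to choosing a rooted subtree of maximum total energy, which dynamic programming does in polynomial time [23].

Let $S\in\mathcal M$ contain the support of $v$. Optimality of $z$ gives $\|z-\rho v\|^2\le2\langle\xi,z-\rho v\rangle$, and hence

$$
\|z-\rho v\|\le2\|\xi_{S\cup\hat S}\|.
$$

For each $S'\in\mathcal M$, apply Lemma 1, with deviation parameter $2k$, to the span of $u$ and the coordinates in $S\cup S'$. There are at most $4^k$ such spaces, each of dimension at most $2Tk+1$. With probability at least $1-e^{-2k}$, we obtain $\|\xi_{S\cup\hat S}\|^2\le5K^2Tk/m$.

The output $\hat v=z/\|z\|$ therefore satisfies $\mathrm{err}(\hat v)\le\|z-\rho v\|^2/\rho^2\le CTk/m$. ∎

### Part (b)

Put $h=\lceil(2+\varepsilon/2)\log_2k\rceil$ and $p=2^h$. For large $k$, each of the $p$ nodes at depth $h$ has at least $k^{\varepsilon/2}/2-1\ge h$ descendants. For each of these nodes, fix a connected block of $h$ nodes that has it as top node.

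Choose $s=\lfloor k/(2h)\rfloor$ of the blocks uniformly at random. Together with their ancestors they contain at most $2hs\le k$ nodes. Let $w$ be uniform on the $shT$ coordinates of the chosen blocks. Then $w\in\mathcal W$.

If two independent choices share $Z$ blocks, then $\langle w,w'\rangle=Z/(s^2hT)$. With $\gamma=(\varepsilon/2)\ln k$,

$$
\Pr(Z\ge i)\le\binom si(s/p)^i\le(s^2/p)^i\le e^{-\gamma i}.
$$

Thus $Z$ is stochastically dominated by an exponential variable of rate $\gamma$, and $\mathbb EZ^t\le(t/\gamma)^t$. Since $s\ge k/(4h)$ for large $k$,

$$
\Delta_t\ge\frac{\gamma s^2hT}{t}\ge\frac{c\,\varepsilon Tk^2}{t}.
$$

Apply Lemma 3 with $t=D$. ∎

## Appendix E: Proof of Theorem 4

### Part (a)

Choose $j$ attaining $Q$. Let the dictionary consist of the recorded pieces and, if it is nonempty, $\mathcal C_j$. It has at most $d$ sets, so we take $L=\ell$.

Suppose a piece $B$ is removed through a chain of rank $i$ with $q$ nodes. Then $2^i\le|B|<2^{i+1}$, and

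$$
\sqrt{|B|}\le\sqrt2\,2^jq/k .
$$

Every node of the chain is either removed or drops in rank. Each node thus belongs to the chain of at most $\ell$ removals.

A rooted subtree $S$ that meets $B$ contains the whole chain. If $|S|\le k$, summing over the pieces that meet $S$ gives

$$
\sum_B\sqrt{|B|}\le\sqrt2\,\ell\,2^j .
$$

These pieces and $\mathcal C_j$ cover $S$. Since $c_L(B)\le\sqrt{2\ell|B|}$ for nonempty $B$,

$$
\kappa\le\sqrt{2\ell}\,\big(1+\sqrt2\,\ell\big)\sqrt Q\le\sqrt{8\ell^3Q}.
$$

Theorem 1 proves the claim. ∎

### Part (b)

By Lemma 3 with $t=D$, it suffices to show that the model with $2k$ nodes has $\Delta_t\ge cQ/(\ell^3t)$. Since $\Delta_t\ge1$, we may assume $Q>256\ell^2$.

Take the largest $j$ with $4^j<Q$. Then $4^j\ge Q/4$, and the definition of $Q$ gives $|\mathcal C_j|\ge Q$. Let $h\ge0$ be the largest integer with $2^h\le2^j/(8\ell)$. We have

$$
Q/(1024\ell^2)\le4^h\le|\mathcal C_j|.
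$$

Below, ranks and descendants refer to the tree $\mathcal C_j$.

*The support.* List $\mathcal C_j$ in depth-first preorder, so that the descendants of each node form an interval. Call the first $4^h$ nodes the *window*. The window contains the ancestors of its nodes.

Divide the window into four equal intervals and keep two of them, chosen uniformly. Repeat independently inside each kept interval. After $h$ rounds, a random Cantor set $X$ of $2^h$ nodes remains.

*Its ancestors.* Call a node *inner* if its interval lies inside the window. Every other node of the window lies on the path from the root to the last node of the window. This path has at most $k$ nodes.

The lowest nodes of different chains of rank $i$ have disjoint intervals of length at least $2^i$. So at most $4^h2^{-i}$ such chains contain an inner node. Since pruning has stopped, each has fewer than $k2^{i/2-j}$ nodes.

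The interval of an inner node of rank $i$ meets $X$ with probability at most $2^{i/2+2-h}$. To see this, put $g=\lceil(i+1)/2\rceil$. If $g\le h$, the interval meets at most two construction intervals of length $4^g$, and each of these is kept with probability $2^{g-h}$. If $g>h$, the stated bound exceeds one.

Summing over ranks, the expected number of inner nodes whose interval meets $X$ is at most

$$
\sum_i4^h2^{-i}\cdot k2^{i/2-j}\cdot2^{i/2+2-h}\le4\ell k\,2^{h-j}\le k/2 .
$$

With probability at least $1/2$, the set $X$ and its ancestors therefore form a rooted subtree with at most $2k$ nodes. Condition on this event and let $w$ be uniform on $X$.

*The overlap.* Before conditioning, $Z=|X\cap X'|$ for two independent copies is generation $h$ of a branching process. Its offspring probabilities for $0,1,2$ are $1/6,4/6,1/6$, so its generating function satisfies

$$
f(1+x)=1+x+x^2/6 .
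$$

Starting from $x=1/\ell$, the first $\ell$ iterates of $x\mapsto x+x^2/6$ stay below $2/\ell$. Since $h\le\ell$,

$$
\mathbb Ee^{Z/(2\ell)}\le\mathbb E(1+1/\ell)^Z\le2 .
$$

Conditioning the two copies multiplies moments by at most four. After conditioning,

$$
\mathbb EZ^t\le8\,t!\,(2\ell)^t\le(16\ell t)^t .
$$

Finally, $\langle w,w'\rangle=Z/4^h$, so $\Delta_t\ge4^h/(16\ell t)\ge cQ/(\ell^3t)$. ∎

## References

[1] I. M. Johnstone and A. Y. Lu, "On consistency and sparsity for principal components analysis in high dimensions," *J. Amer. Statist. Assoc.*, 2009.

[2] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, 2016.

[3] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *Proc. COLT*, 2013.

[4] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2024.

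[5] G. Holtzman, A. Soffer, and D. Vilenchik, "A greedy anytime algorithm for sparse PCA," in *Proc. COLT*, 2020.

[6] T. T. Cai, X. Li, and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, 2016.

[7] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118, 2023.

[8] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

[9] C. Chen, Y. Li, and J. Huang, "Forest sparsity for multi-channel compressive sensing," arXiv:1211.4657, 2012.

[10] G. Wang, M. Lou, and A. Pananjady, "Do algorithms and barriers for sparse principal component analysis extend to other structured settings?" arXiv:2307.13535, 2023.

[11] G. Jagatap and C. Hegde, "Towards sample-optimal methods for solving random quadratic equations with structure," in *Proc. ISIT*, 2018.

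[12] G. Jagatap and C. Hegde, "Sample-efficient algorithms for recovering structured signals from magnitude-only measurements," *IEEE Trans. Inf. Theory*, 2019.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[14] S. B. Hopkins, "Statistical inference and the sum of squares method," Ph.D. dissertation, Cornell Univ., 2018.

[15] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[16] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *Proc. ITCS*, 2020.

[17] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," in *Proc. COLT*, 2024.

[18] J. Holmgren and A. S. Wein, "Counterexamples to the low-degree conjecture," in *Proc. ITCS*, 2021.

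[19] X. Yu, I. Zadik, and P. Zhang, "Counting stars is constant-degree optimal for detecting any planted subgraph," in *Proc. COLT*, 2024.

[20] I. Choi, P. Patil, and A. Rinaldo, "On statistical-computational gaps in graph combinatorial testing problems," arXiv:2610.41995, 2026.

[21] M. Talagrand, "Are many small sets explicitly small?" in *Proc. STOC*, 2010.

[22] B. Barak, J. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," in *Proc. STOC*, 2014.

[23] C. Cartis and A. Thompson, "An exact tree projection algorithm for wavelets," *IEEE Signal Process. Lett.*, 2013.
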